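# A Short Proof of the SUMT Limit Theorems of McCormick and Witzgall

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic barrier trajectories are considered for convex programs that have a Slater point and a nonempty bounded optimality region. McCormick and Witzgall showed that the primal trajectory converges to the analytic center of that region if the problem has rank-integrity, or if some optimal solution is interior and the center is unique. A self-contained proof of this theorem is given that uses a single operation, the contraction of a point toward a target. Different targets yield the existence of the trajectory, its uniqueness and its limit. No derivatives, auxiliary programs or structure theory are needed.

Their dual theorem is also given a short proof. It concerns differentiable problems with a convergent primal trajectory, and requires linear constraints or a primal error of the order of the barrier parameter.

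**Keywords:** analytic center, central path, convex programming, logarithmic barrier, rank-integrity, SUMT.

## 1. Introduction

Let $f$ be convex and $g_1,\dots,g_m$ concave, all continuous on a convex set $C\subseteq R^n$. Our subject is the problem

$$(1.1)\qquad \text{Minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\ \ i=1,\dots,m,\quad x\in C.$$

Write $X^F$ for its "*feasibility region*", $X^*$ for its "*optimality region*", and $t^*$ for its optimal value. We keep throughout the standing assumptions of McCormick and Witzgall [10]:

(1.2) *$X^F$ is closed, $X^*$ is nonempty and bounded, and the set $X^0=\{x\in C: g_i(x)>0 \text{ for all } i\}$ of Slater points is nonempty.*

Every interior point of $X^F$ lies in $X^0$, because a nonnegative concave function with an interior zero vanishes identically. For $r>0$, let $x(r)$ denote any minimizer over $X^0$ of the "*barrier perturbation*"

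$$(1.3)\qquad L(x,r)=f(x)-r\sum_{i=1}^m\ln g_i(x).$$

These points make up the "*primal trajectory*" of the Sequential Unconstrained Minimization Technique (SUMT). Fiacco and McCormick [7] proved that they exist and approach $X^*$ as $r\to0$. The question is which optimal solution, if any, they select.

In linear programming they select the analytic center of the optimal face; see McLinden [12], Megiddo [13], Adler and Monteiro [1], and the elementary account of Güler, Roos, Terlaky, and Vial [9]. For general convex problems the trajectory may oscillate, as Gilbert, Gonzaga, and Karas [8] showed. The main result of [10], Theorem 1 below, recovers the linear behavior in two cases. In the first, the functions have "rank-integrity". In the second, there is an interior optimal solution and the center is unique. The journal version [11] formulates the result for weakly analytic functions. Monteiro and Zhou [14] treat analytic functions, while Cominetti [5], Alvarez [2], and Champion [4] treat other penalties under related hypotheses. Our account of these later papers rests on abstracts and recollection, and the detailed comparison will be with [10].

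The proofs known to us use the behavior of the functions near the trajectory, along lines *parallel* to $X^*$. That behavior has to be assumed, or else derived from a structure result. In [10] it makes a translate of $x(r)$ feasible for an auxiliary program which $x(r)$ solves. The proof there also draws on the theory of [7], on a description of $X^*$ within its affine hull, and on a separate argument for the interior case.

Here we only move a point along a segment toward a target $p$, so that the definition of convexity supplies the estimates. An optimal target gives what is needed from [7]. A second minimizer as target gives uniqueness. The main observation is that the target *need not be feasible*. If it lies far out on a line through two optimal solutions, then a tiny fraction of the way toward it crosses all of $X^*$, and the binding constraints lose at most that fraction of their values. The resulting inequality (2.5) holds for every problem satisfying (1.2), and both cases of Theorem 1 follow from it by substitution.

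The plan of comparing $x(r)$ with a point near the center and passing to the limit is taken from [10]. Estimating a logarithmic barrier along a segment as in (2.3) is a familiar device in complexity analysis; see for instance De Marchi, Malitsky, and Taylor [6, Section 3.2]. The conclusions of (2.4) and (6.2) and the midpoint argument in (4.2) are classical. We have not seen an infeasible target used to identify the limit.

Section 2 derives the inequality, and Section 3 illustrates it. Section 4 settles uniqueness, and Section 5 completes the proof of Theorem 1. Sections 6 and 7 deal with the dual theorem of [10]. None of the proofs depends on a cited result.

## 2. Analytic Centers and Barrier Minimizers

Let $Z$ be the set of indices $i$ for which $g_i$ vanishes on all of $X^*$, and let $N$ contain the remaining indices. With $a_+=\max(a,0)$, define on $C$ the continuous functions

$$(2.1)\qquad P(x)=\prod_{i\in N}g_i(x)_+,\qquad F_r(x)=e^{-f(x)/r}\prod_{i=1}^m g_i(x)_+ .$$

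Empty products, and $0^0$, equal 1. An "*analytic center*" of $X^*$ is a maximizer of $P$ over $X^*$. One exists since $X^*$ is compact.

The function $F_r$ equals $e^{-L(x,r)/r}$ on $X^0$ and is zero elsewhere. Hence

(2.2) *the minimizers $x(r)$ are exactly the maximizers of $F_r$ over all of $C$.*

We may thus compare $x(r)$ with any point of $C$, feasible or not.

For $x,p\in C$ and $0\le\lambda\le1$, call $x'=\lambda x+(1-\lambda)p$ the "*contraction*" of $x$ toward $p$ with ratio $\lambda$. By convexity and concavity,

$$(2.3)\qquad
\begin{aligned}
f(x')-t^*&\le\lambda\,[f(x)-t^*] &&\text{if } f(p)\le t^*,\\
g_i(x')&\ge\lambda\, g_i(x) &&\text{if } g_i(p)\ge0 .
\end{aligned}$$

Our first target is an optimal solution.

(2.4) *The level sets $X_t=\{x\in X^F: f(x)\le t^*+t\}$, $t\ge0$, are compact. For each $r>0$, minimizers $x(r)$ exist, and all of them lie in $X_{mr}$. Consequently $x(r)$ stays bounded as $r\to0$, and its accumulation points are optimal.*

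**Proof:** Fix $p\in X^*$ and a number $\rho$ greater than the diameter of $X^*$. Suppose the closed set $X_t$ contains points $x_j$ with $\|x_j-p\|\to\infty$. Contract them toward $p$ with ratios $\rho/\|x_j-p\|\to0$. This gives feasible points at distance $\rho$ from $p$, whose values tend to $t^*$ by (2.3). They accumulate at an optimal solution at distance $\rho$ from $p$, which is impossible.

Next let $x\in X^0$ lie outside $X_{mr}$, say $f(x)-t^*=smr$ with $s>1$. By (2.3), its contraction $x'$ toward $p$ with ratio $1/s$ lies in $X_{mr}$ and satisfies

$$F_r(x')\ge\left(e^{s-1}/s\right)^m F_r(x)>F_r(x).$$

So the maximum of $F_r$ over the compact set $X_{mr}$ is its maximum over $C$, and it is attained nowhere else. $\square$

Now we allow the target to violate the constraints indexed by $N$.

(2.5) *Let $z$ be an accumulation point of $x(r)$ as $r\to0$. If $p\in C$ satisfies $f(p)\le t^*$ and $g_i(p)\ge0$ for $i\in Z$, then*

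$$P(z)\ \ge\ \lambda^{|Z|}\,P\big(\lambda z+(1-\lambda)p\big)\qquad\text{for } 0\le\lambda\le1 .$$

**Proof:** Let $x=x(r)$, and let $x'$ be its contraction toward $p$ with ratio $\lambda$. By (2.3), $f(x')\le f(x)$ and $g_i(x')\ge\lambda g_i(x)$ for $i\in Z$. Dividing $F_r(x)\ge F_r(x')$ by the positive number $e^{-f(x)/r}\prod_{i\in Z}g_i(x)$ therefore gives $P(x)\ge\lambda^{|Z|}P(x')$. Let $x(r)$ tend to $z$, keeping $p$ and $\lambda$ fixed. $\square$

## 3. An Example

The following variant of example (3.4) in [10] shows why distant targets matter. It is not used in the proofs. For $a\ge1$, take $C=\{x\in R^2: x_1\ge-a,\ x_2\ge0\}$ and the problem

$$(3.1)\qquad\text{Minimize } x_2\quad\text{subject to}\quad 1+x_1\ge0,\quad 1-x_1\ge0,\quad \sqrt{(a+x_1)x_2}\ge0 .$$

Here $X^*=[-1,1]\times\{0\}$ and $Z=\{3\}$, and the analytic center is the origin. On $X^F$, the function $F_r$ is the product of $(1-x_1^2)\sqrt{a+x_1}$ and $e^{-x_2/r}\sqrt{x_2}$. Maximizing each factor gives

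$$x(r)=(\xi,\ r/2),\qquad \xi=\frac1{2a+\sqrt{4a^2+5}} .$$

The limit thus misses the center by about $1/(4a)$.

The farthest target available beyond the center is $p=(-a,0)$. With $\lambda=a/(a+\xi)$, inequality (2.5) reads $1-\xi^2\ge a/(a+\xi)$. This implies $\xi\le1/a$, which is the correct order. The hypothesis of the next section makes arbitrarily distant targets available.

## 4. Rank-Integrity and Uniqueness

Problem (1.1) has "*rank-integrity*" [10] if $C=R^n$ and

(4.1) *whenever one of $f,g_1,\dots,g_m$ is constant on a segment of positive length, that function is constant (a) along the line containing the segment and (b) along each parallel line.*

Only clause (a), the weak analyticity of [11], will be used. This saves a step but adds no generality, since (b) can be deduced from (a) by the theory of recession directions (Rockafellar [15, Section 8]).

All uniqueness statements in this paper come from one contraction with ratio $1/2$.

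(4.2) *On a convex set $K$, let $\varphi$ be convex and let $h_1,\dots,h_m$ be concave and nonnegative. Let $I$ index those $h_i$ that do not vanish identically. If $y$ and $z$ both maximize $H=e^{-\varphi}\prod_{i\in I}h_i$ over $K$, then $\varphi,h_1,\dots,h_m$ are constant on the segment $[y,z]$.*

**Proof:** The maximum is positive. This is clear if $I=\emptyset$; otherwise choose for each $i\in I$ a point where $h_i>0$, and evaluate $H$ at the average of these points. At the midpoint $c=(y+z)/2$ we have

$$e^{-\varphi(c)}\ge\sqrt{e^{-\varphi(y)}e^{-\varphi(z)}},\qquad h_i(c)\ge\frac{h_i(y)+h_i(z)}2\ge\sqrt{h_i(y)h_i(z)}>0\quad(i\in I).$$

If any sign $\ge$ here were strict, $H(c)$ would exceed the maximum. So $H$ and each $h_i$ take equal values at $y$, $c$, $z$, and then so does $\varphi$. A convex or concave function with equal values at the ends and the midpoint of a segment is constant on it. $\square$

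(4.3) *Under rank-integrity, each minimizer $x(r)$ is unique, and so is the analytic center.*

**Proof:** Apply (4.2) with $\varphi=f/r$ and $h_i=g_i$. For $K=X^F$ we have $H=F_r$. For $K=X^*$, the function $H$ is a positive multiple of $P$. In either case $f,g_1,\dots,g_m$ would be constant between two distinct maximizers, and by (4.1a) on the whole line through them. That line would lie in a level set, contrary to (2.4). $\square$

## 5. The Limit of the Primal Trajectory

(5.1) **Theorem 1** (McCormick and Witzgall [10]): *Let problem (1.1) satisfy (1.2). Suppose that either*

*(i) the problem has rank-integrity; or*

*(ii) $X^*$ contains an interior point of $X^F$, or more generally $Z=\emptyset$, and the analytic center is unique.*

*Then $X^*$ has exactly one analytic center $x^*$, and $x(r)\to x^*$ as $r\to0$.*

**Proof:** The center $x^*$ is unique, by (4.3) or by hypothesis. In view of (2.4), it suffices to show $P(z)\ge P(x^*)$ for each accumulation point $z\in X^*$ of the trajectory.

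In case (ii), this is (2.5) with $p=x^*$ and $\lambda=0$.

In case (i), take the target $p=z+k(x^*-z)$ with $k\ge1$. The equations $f=t^*$ and $g_i=0$, $i\in Z$, hold on the segment $[z,x^*]\subseteq X^*$. By (4.1a), or trivially if $z=x^*$, they hold at $p$. The contraction of $z$ toward $p$ with ratio $1-1/k$ is $x^*$, so (2.5) gives

$$P(z)\ge(1-1/k)^{|Z|}\,P(x^*).$$

Let $k\to\infty$. $\square$

In this proof $x(r)$ is compared with $x^*+\lambda[x(r)-z]$ for $0\le\lambda<1$. The two separate arguments of [10] correspond to $\lambda=0$ and to $\lambda=1$. The latter is a translation, which is why clause (4.1b) is needed there.

## 6. The Dual Analytic Center

From now on the problem is also "*differentiable*": $X^F\subset\operatorname{int}C$, and $f$ and $g=(g_1,\dots,g_m)^T$ are differentiable on $\operatorname{int}C$. The "*dual trajectory*" is given by $u_i(r)=r/g_i[x(r)]$, and the "*dual optimality region*" is the closed convex set

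$$U^*=\{u\ge0: f(x)-u^Tg(x)\ge t^*\ \text{ for all } x\in C\}.$$

At any $x^*\in X^*$, the convex function $f-u^Tg$, $u\ge0$, has the value $t^*-u^Tg(x^*)\le t^*$. Hence $u\ge0$ belongs to $U^*$ if and only if

$$(6.1)\qquad u^Tg(x^*)=0,\qquad\nabla f(x^*)=\sum_{i=1}^m u_i\nabla g_i(x^*).$$

So $U^*$ is the set of KKT multipliers used in [10]. Let $M$ be the set of indices $i$ with $u_i>0$ for some $u\in U^*$. An "*analytic center*" of $U^*$ is a maximizer over $U^*$ of

$$Q(u)=\prod_{i\in M}(u_i)_+ .$$

(6.2) *As $r\to0$, the dual trajectory stays bounded and its accumulation points lie in $U^*$. The set $U^*$ has exactly one analytic center $u^*$.*

**Proof:** At $x(r)$, the gradient of the convex function $f-u(r)^Tg$ equals that of $L(\cdot,r)$, which is zero. Therefore

$$f(x)-u(r)^Tg(x)\ \ge\ f[x(r)]-mr\ \ge\ t^*-mr\qquad\text{for all } x\in C.$$

Taking a Slater point for $x$ bounds $u(r)$, and letting $r\to0$ places every accumulation point in $U^*$. The Slater point bounds $U^*$ as well. Thus $U^*$ is nonempty and compact, and a center exists. It is unique by (4.2) with $K=U^*$, $\varphi=0$, and $h_i(u)=u_i$. $\square$

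## 7. The Limit of the Dual Trajectory

The proof of the dual theorem in [10] selects a basis of constraint gradients and uses its generalized inverse to set up a second family of auxiliary programs. The inequality $(1+s)_+\le e^s$ can replace this construction. It plays the part that the inequality of the arithmetic and geometric means plays in the usual proof for linear programs. For dual limits under other hypotheses, see Wright and Orban [16] and Alvarez, Carrasco, and Champion [3].

(7.1) **Theorem 2** (McCormick and Witzgall [10]): *Let problem (1.1) be differentiable and satisfy (1.2), and let $x(r)$ converge to some $x^*\in X^*$, not necessarily an analytic center. If (i) all $g_i$ are affine, or if (ii) $\|x(r)-x^*\|=O(r)$, then $u(r)\to u^*$ as $r\to0$.*

**Proof:** Let $v\in U^*$ be an accumulation point of $u(r)$. Put $w=u^*-v$ and $h(x)=w^Tg(x)$. Subtracting the conditions (6.1) for $v$ from those for $u^*$ gives $h(x^*)=0$ and $\nabla h(x^*)=0$. In case (i), $h$ is affine and so vanishes identically. In case (ii), $h[x(r)]=o(\|x(r)-x^*\|)=o(r)$. Either way, $h[x(r)]/r\to0$.

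Apply $(1+s)_+\le e^s$ with $s=w_i/u_i(r)=w_i\,g_i[x(r)]/r$, and multiply over $i\in M$. Since $w_i=0$ for $i\notin M$, the result is

$$Q[u(r)+w]\ \le\ Q[u(r)]\;e^{h[x(r)]/r}.$$

Letting $u(r)$ tend to $v$ yields $Q(u^*)\le Q(v)$. By (6.2), $v=u^*$, and the bounded trajectory converges to this point. $\square$

## References

[1] ADLER, I., AND MONTEIRO, R. D. C. Limiting behavior of the affine scaling continuous trajectories for linear programming problems. *Math. Programming* 50 (1991), 29–51.

[2] ALVAREZ, F. Absolute minimizer in convex programming by exponential penalty. *J. Convex Anal.* 7 (2000), 197–202.

[3] ALVAREZ, F., CARRASCO, M., AND CHAMPION, T. Dual convergence for penalty algorithms in convex programming. *J. Optim. Theory Appl.* 153 (2012), 388–407.

[4] CHAMPION, T. Tubularity and asymptotic convergence of penalty trajectories in convex programming. *SIAM J. Optim.* 13 (2002), 212–227.

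[5] COMINETTI, R. Nonlinear averages and convergence of penalty trajectories in convex programming. In *Ill-posed Variational Problems and Regularization Techniques*. Springer, Berlin, 1999, pp. 65–78.

[6] DE MARCHI, A., MALITSKY, Y., AND TAYLOR, A. B. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834, 2026.

[7] FIACCO, A. V., AND MCCORMICK, G. P. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York, 1968; reprinted by SIAM, Philadelphia, 1990.

[8] GILBERT, J. C., GONZAGA, C. C., AND KARAS, E. Examples of ill-behaved central paths in convex optimization. *Math. Programming* 103 (2005), 63–94.

[9] GÜLER, O., ROOS, C., TERLAKY, T., AND VIAL, J.-PH. A survey of the implications of the behavior of the central path for the duality theory of linear programming. *Management Sci.* 41 (1995), 1922–1934.

[10] MCCORMICK, G. P., AND WITZGALL, C. Limits of SUMT trajectories in convex programming. NISTIR 6074, National Institute of Standards and Technology, September 1997.

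[11] MCCORMICK, G. P., AND WITZGALL, C. Logarithmic SUMT limits in convex programming. *Math. Programming* 90 (2001), 113–145.

[12] MCLINDEN, L. An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem. *Pacific J. Math.* 88 (1980), 101–161.

[13] MEGIDDO, N. Pathways to the optimal set in linear programming. In *Progress in Mathematical Programming*. Springer, New York, 1989, pp. 131–158.

[14] MONTEIRO, R. D. C., AND ZHOU, F. On the existence and convergence of the central path for convex programming and some duality results. *Comput. Optim. Appl.* 10 (1998), 51–77.

[15] ROCKAFELLAR, R. T. *Convex Analysis*. Princeton University Press, Princeton, 1970.

[16] WRIGHT, S. J., AND ORBAN, D. Properties of the log-barrier function on degenerate nonlinear programs. *Math. Oper. Res.* 27 (2002), 585–613.
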